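# User and Time Effects Explore for Each Other: A Sharp Variance Threshold for Greedy Differential Reward Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for mobile health (mHealth) can split the differential reward parameter into a user effect and a time effect, and learn both by Thompson sampling. We ask whether the sampling is needed. If only one of the two effects is present, the greedy policy can have linear regret. We show that if both are present, each supplies the exploration needed to learn the other.

Let $\kappa$ be the smaller of the two effects' shares of the variance. For isotropic Gaussian effects and any finite sets of contexts and actions, the greedy policy with a fixed run-in has stage-averaged Bayes regret at most $K^{\max(1-4\kappa,0)+o(1)}$ after $K$ stages. This exponent is attained for every $\kappa$. Subpolynomial regret is therefore guaranteed exactly when each effect carries at least a quarter of the variance. For the decision whether or not to treat, we find the exact exponent at every noise level. It oscillates as the noise grows.

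## 1 Introduction

An mHealth intervention works better for some people than for others, and better at some points of a study than at others. The DML-TS-NNR algorithm [1] captures both facts with a parameter $\theta_{i,t}=\theta+u_i+v_t$ for user $i$ at decision time $t$. Users are recruited one per stage, and regret is averaged within each stage. The algorithm explores by adding a random perturbation to a ridge estimate.

This model already contains perturbations. When a user reaches time $t$, earlier recruits have produced an estimate of $v_t$. That estimate shifts her decision much as a Thompson draw would. In the same way, each time index is visited by a stream of users with varied estimates of $u_i$.

It is not clear that this suffices, because the reasoning is circular. Extreme users are explored only at times known to be extreme, and those times are explored only by users known to be extreme. Initially nothing is known about either.

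We make three contributions. (1) We show that the two learning processes sustain each other, so that the greedy policy has sublinear regret whenever both variances are positive. No diversity of contexts is required. (2) We find the sharp worst-case regret exponent, which vanishes exactly when the two variances are within a factor of three. (3) For binary treatment we find the exponent of every instance, and a constant run-in length that makes it zero.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the algorithm and results, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Related Work

The closest works are [1] and Woodroofe [2]. We take the additive model, staged recruitment and regret criterion from [1]. That paper and its later version, RoME [3], state $\tilde O(\sqrt K)$ bounds for Thompson sampling. RoME assumes that information about $\theta_{i,t}$ grows linearly in $\min(i,t)$. Their setting allows an unknown baseline and non-Gaussian noise, so neither their results nor ours imply the other. Gaussian user and time effects appear in IntelligentPooling [4].

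Woodroofe [2] and Sarkar [5] proved that the myopic rule is asymptotically optimal in a one-armed bandit with an observed covariate. As Goldenshluger and Zeevi [6] explain, those results rely on the covariate ranging beyond the support of the prior. Our binary model couples two families of such problems, each using the other's unknown parameters as covariates. The supports coincide, and the comparison of tails produces a phase transition.

**Greedy with diverse contexts.** Greedy succeeds under covariate diversity [7], smoothed contexts [8, 9] and local anti-concentration [10], with polylogarithmic regret in [7, 10]. It also benefits from preferences known to the agents [11] and from having many arms [12]. In these works the diversity is supplied from outside. Here it must be learned from the policy's own data.

**Failure of greedy.** Banihashem et al. [13] prove general linear-regret results. Slivkins et al. [14] characterize when greedy has sublinear regret in structured bandits. Our model has a growing number of parameters and exhibits every exponent between 0 and 1.

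**Borrowed tools.** Bounding Bayesian greedy by another rule that uses the same data follows [9]. Our comparison rule is the pessimistic one from offline learning [15]. Lemma 2 uses the dyadic decomposition of Rademacher and Menshov, and Lemma 3 is classical [16].

## 3 Model and Problem Statement

User $i\ge1$ reaches decision time $t\ge1$ in stage $k=i+t-1$. In this *cell* the learner sees a context $S_{i,t}$, chooses $A_{i,t}$ from a finite set, and receives

$$R_{i,t}=g_t(S_{i,t})+x(S_{i,t},A_{i,t})^\top\theta_{i,t}+\epsilon_{i,t},\qquad \theta_{i,t}=\theta+u_i+v_t\in\mathbb R^p .$$

A control action, if there is one, has feature $0$. Rewards are revealed at the end of the stage.

**Assumption 1.** *The variables $u_i\sim N(0,\tau_u^2I)$, $v_t\sim N(0,\tau_v^2I)$, $\epsilon_{i,t}\sim N(0,\sigma^2)$ and $S_{i,t}$ are all independent. The contexts have a common law with full support on a finite set. The baseline $g$, the mean $\theta$ and the three positive variances are known.*

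There may be just one context, as in an ordinary multi-armed bandit. We rescale rewards so that $\tau_u^2+\tau_v^2=1$, and put

$$\kappa=\min(\tau_u^2,\tau_v^2).$$

In each context we discard duplicate features, and features that are not vertices of the convex hull of that context's features. This leaves the optimal reward unchanged. The regret is

$$\mathbf{Regret}_K=\sum_{k=1}^K\frac1k\sum_{i+t-1=k}\mathbb E\Big[\max_a x(S_{i,t},a)^\top\theta_{i,t}-x(S_{i,t},A_{i,t})^\top\theta_{i,t}\Big].$$

As usual, greedy needs an initialization. Fix $n_0\ge1$ and a randomization rule $\pi_0(a\mid s)$. The *run-in* consists of the cells with $\min(i,t)\le n_0$, and it costs $O(\log K)$ regret.

**Assumption 2.** *With positive probability, $n_0$ independent draws of $x(S,A)$ with $A\sim\pi_0(\cdot\mid S)$ span $\mathbb R^p$.*

## 4 Greedy Pooling across Users and Time

### 4.1 Algorithm

Write $x_{i,t}$ for the chosen feature and $Y_{i,t}=R_{i,t}-g_t(S_{i,t})-x_{i,t}^\top\theta$.

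**Algorithm 1.** At each stage $k$:

1. Let $\hat u_i(k),\hat v_t(k)$ minimize
$$\frac1{\sigma^2}\sum_{i+t-1<k}\big(Y_{i,t}-x_{i,t}^\top(u_i+v_t)\big)^2+\frac1{\tau_u^2}\sum_i|u_i|^2+\frac1{\tau_v^2}\sum_t|v_t|^2. \tag{1}$$
2. In run-in cells, draw the action independently from $\pi_0$.
3. In all other cells, maximize $x(S_{i,t},a)^\top(\theta+\hat u_i(k)+\hat v_t(k))$, breaking ties by a fixed order.

This is the pooled ridge rule of [1] for a known baseline and mean, with no network penalty and no perturbation.

### 4.2 Regret Analysis

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbf{Regret}_K\le K^{(1-4\kappa)_++o(1)}.$$

The exponent does not depend on the dimension, features, mean or noise level. It is below $1/2$ for $\kappa>1/8$ and zero for $\kappa\ge1/4$.

The *binary model* has $p=1$, one context, features $0$ (control) and $1$ (treatment), and a run-in that always treats. Put

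$$q_n=\frac{(1-\kappa)\,n}{n+\sigma^2/(1-\kappa)},\qquad \mu=\sup_{n\ge n_0}q_n(1-q_n).$$

Here $q_n$ is the part of the larger effect's variance that $n$ treatments reveal when the other effect is known.

**Theorem 2.** *In the binary model, for all $\theta,\sigma,\kappa$ and $n_0$,*
$$\mathbf{Regret}_K=K^{(1-\kappa/\mu)_++o(1)}.$$

**Corollary 1.** *Consider the binary model with $\kappa<1/4$.*

1. *The exponent equals $1-4\kappa$ exactly when $\sigma^2=n(1-\kappa)(1-2\kappa)$ for an integer $n\ge n_0$, and is smaller otherwise. Thus Theorem 1 is sharp, and the exponent is not monotone in $\sigma$.*
2. *The exponent is zero if $n_0\ge\sigma^2/\kappa^2$.*

*Proof.* We have $q_n\uparrow1-\kappa>1/2$. So $\mu=1/4$ exactly when some $q_n$ equals $1/2$, which is the first condition.

Let $q_-<q_+$ be the roots of $q(1-q)=\kappa$. Then $q_-\ge\kappa$ and $1-\kappa-q_+=q_-^2$. The inequality $q_n\ge q_+$ is equivalent to $nq_-^2\ge\sigma^2q_+/(1-\kappa)$, and so holds for $n\ge\sigma^2/\kappa^2$. In that case $\mu\le\kappa$. ∎

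The second part shows that polynomial regret is a property of the policy, since a longer run-in removes it.

**Remark 1.** Both effects are needed. Take the binary model with $\tau_v=0$. With fixed positive probability, a user $i>n_0$ ends the run-in with $\theta+\hat u_i<0$ although $\theta+u_i>1$. She is never treated again, so regret is linear.

A heuristic explains the quarter. Suppose a user's estimate lies at distance $d$ from the region where some action is best. A time effect that brings her back arrives within about $e^{d^2/2\kappa}$ steps. She is therefore stuck only if $d^2\gtrsim2\kappa\log K$. Being stuck matters only in cells where that action really is best. Her estimate must then have moved out by $d$, and the unrevealed variance must move the parameter back by $d$. By reflection this has probability at most about $e^{-(2d)^2/2}=K^{-4\kappa}$.

The proof faces two main difficulties. First, extreme effects must be learned before they can help. Lemma 4 shows that if times are learned out to some radius, a few users jump slightly beyond that radius on a final observation. Those users then explore more extreme times. Second, all estimates are coupled through (1), so users are not independent. Lemma 2 shows that they nevertheless cannot all drift away from where they landed.

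## 5 Discussion and Future Work

A second unknown effect can turn linear regret into subpolynomial regret. Whether this is guaranteed depends only on the ratio of the two variances.

The results have several limits. First, they concern Bayes regret under a correct isotropic Gaussian prior. Second, the baseline and population mean are known, and there is no network penalty. Third, the $o(1)$ terms depend on the instance and are not quantified, so we make no claim for studies of a given size. Correlated time effects and non-proportional covariance matrices are natural next cases.

## References

[1] Anonymous. Debiased machine learning and network cohesion for doubly-robust differential reward models in contextual bandits. Manuscript.

[2] M. Woodroofe. A one-armed bandit problem with a concomitant variable. *JASA* 74, 1979.

[3] E. Huch, J. Shi, M. Abbott, J. Golbus, A. Moreno, W. Dempsey. RoME: A robust mixed-effects bandit algorithm for optimizing mobile health interventions. *NeurIPS*, 2024.

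[4] S. Tomkins, P. Liao, P. Klasnja, S. Murphy. IntelligentPooling: Practical Thompson sampling for mHealth. *Machine Learning* 110, 2021.

[5] J. Sarkar. One-armed bandit problems with covariates. *Ann. Statist.* 19, 1991.

[6] A. Goldenshluger, A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Ann. Appl. Probab.* 19, 2009.

[7] H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. arXiv:1704.09011.

[8] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

[9] M. Raghavan, A. Slivkins, J. W. Vaughan, Z. S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. arXiv:2005.10624.

[10] S.-J. Kim, M. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. *NeurIPS*, 2024.

[11] S. Schmit, C. Riquelme. Human interaction with recommendation systems. arXiv:1703.00535.

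[12] M. Bayati, N. Hamidi, R. Johari, K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

[13] K. Banihashem, M. Hajiaghayi, S. Shin, A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425.

[14] A. Slivkins, Y. Xu, S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

[15] Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.

[16] A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139, 1990.

# Appendices

## A Preliminaries

**Conventions.** Let $m$ be a large integer and $L=\sqrt{2\log m}$. For $y\ge0$, a $N(0,\tau^2)$ variable exceeds $yL$ with probability $m^{-y^2/\tau^2+o(1)}$. Fix $B\ge2$ and consider only stages and indices up to $m^B$.

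"W.h.p." means with probability $1-O(m^{-4})$. Constants may depend on the model, on $B$ and on fixed auxiliary parameters, but not on $m$, the cell or the stage. The model is symmetric in users and times, so each statement has a twin with the roles exchanged.

**Arms and cones.** An *arm* is a pair $b=(s,a)$, with feature $x_b$. Let $n_{ib}(k)$ count user $i$'s pulls of $b$ before stage $k$. The closed convex cone

$$\mathcal C_b=\{w: x_b^\top w\ge x(s,a')^\top w\text{ for all }a'\}$$

has nonempty interior, on which $a$ is the unique best action in context $s$. A cell outside the run-in is an *opportunity* for $b$ if $\theta+\hat u_i+\hat v_t$ lies in this interior.

Projecting onto $\mathcal C_b$ and adding a multiple of a fixed interior vector gives a constant $\Lambda$, depending only on the features, with the following property. For all $b$, $y$ and $\eta>0$ there is a $w$ with

$$|w|\le \operatorname{dist}(y,\mathcal C_b)+\Lambda\eta,\qquad \operatorname{Ball}(y+w,5\eta)\subset\operatorname{int}\mathcal C_b. \tag{2}$$

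For large $m$, a cell outside the run-in is then an opportunity if one of its two estimates is within $\eta L$ of $yL$ and the other is within $3\eta L$ of $wL$. Note that $\operatorname{dist}(y,\mathcal C_b)\le|y|$.

**The posterior.** Let $\mathcal F_k$ be generated by all contexts, all run-in actions, and the rewards before stage $k$. Given $\mathcal F_k$, the vector of all effects is Gaussian. Its mean $\hat\Theta_k$ minimizes (1), and its covariance $\Gamma_k\preceq I$ is given by the usual fixed-design formula.

The matrix $\Gamma_{k+1}$ is $\mathcal F_k$-measurable, and $\hat\Theta_{k+1}-\hat\Theta_k$ is conditionally $N(0,\Gamma_k-\Gamma_{k+1})$. For $\mathcal F_j$-measurable vectors $\xi_j$, the exponential martingale inequality gives

$$P\Big(\exists k:\ \sum_{j\le k}\xi_j^\top(\hat\Theta_{j+1}-\hat\Theta_j)\ge y,\ \ \sum_{j\le k}\xi_j^\top(\Gamma_j-\Gamma_{j+1})\xi_j\le V\Big)\le e^{-y^2/2V}. \tag{3}$$

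**Lemma 1.** *Fix $\eta,\omega>0$. There are constants $C,H$ such that w.h.p. the following hold for all users, arms and stages.*

*(a) $|u_i|,|\hat u_i(k)|\le CL$, and $|x_b^\top(\hat u_i(k)-u_i)|\le CL|x_b|/\sqrt{1+n_{ib}(k)}$.*

*(b) Among any $H$ disjoint intervals of stages there is one on which the range of $\hat u_i$ has diameter at most $\eta L$. We call such an interval steady.*

*(c) For $M\le m$ and $y\in[0,1]$, at most $m^\omega(1+Mm^{-y^2/\tau_u^2})$ users $i\le M$ have $|\hat u_i(k)|\ge yL$.*

*(d) For each interval $I\subset[1,m]$ and $|w|\le1$, at least $\frac14|I|m^{-|w|^2/\tau_u^2}-C\log m$ users in $I$ have $|u_i-wL|\le\eta L$.*

*(e) A user who has had $N$ opportunities for $b$ has pulled $b$ at least $N/C-C\log m$ times.*

*Proof.* In each part the failure probability of a single instance can be made smaller than any fixed power of $1/m$. A union bound then applies.

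(a) Dropping observations from the design increases the posterior covariance. Keep only the user's $n$ pulls of $b$. They occur at distinct times, so their average estimates $x_b^\top u_i$ with variance at most $(\sigma^2+|x_b|^2)/n$ in the fixed-design model. The posterior variance is also at most $|x_b|^2$. Now apply Gaussian tail bounds to the posterior and the prior.

(b) On one of the intervals, the trace of the user's covariance block falls by at most $p/H$. Apply (3) from every starting stage and to every signed coordinate, with $V=p/H$ and $y=\eta L/(2\sqrt p)$. Each failure probability is at most $m^{-\eta^2H/4p^2}$. Take $H$ large.

(c) By discretizing directions and $y$, it suffices to treat finitely many half-spaces $\{e^\top w\ge yL\}$ with $|e|=1$, using $\omega/2$ in place of $\omega$.

For a fixed set of $\ell$ users, $\sum e^\top\hat u_i(k)$ is a conditional expectation of a $N(0,\ell\tau_u^2)$ variable. By Jensen's and Chernoff's inequalities, all $\ell$ estimates lie in the half-space with probability at most $m^{-\ell y^2/\tau_u^2}$. Hence the count $N$ satisfies $\mathbb E\binom N\ell\le(Mm^{-y^2/\tau_u^2})^\ell$. Markov's inequality gives failure probability $O(m^{-\ell\omega/2})$. Take $\ell$ large.

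(d) Round $w$ to a point $w'$ of a fixed finite grid with $|w'|\le|w|$ and $|w-w'|\le\eta/2$. By the symmetry of the ball and Jensen's inequality,
$$P(|u_i-w'L|\le\eta L/2)\ge m^{-|w'|^2/\tau_u^2}P(|u_i|\le\eta L/2).$$
The last probability exceeds $1/2$ for large $m$. Apply Chernoff's inequality.

(e) Whether a cell is an opportunity is decided by earlier stages. The contexts at successive opportunities are therefore i.i.d., and $b=(s,a)$ is pulled whenever the context is $s$. Apply Chernoff's inequality. ∎

**Lemma 2 (Persistence).** *Fix $\eta>0$. Let each user $i$ in a fixed set of size $m$ be marked at a stopping time $k_i\le\infty$. There is a constant $\ell$ such that w.h.p. the following holds. If $N$ users are marked, at least $\lfloor N/\ell\rfloor$ of them satisfy $|\hat u_i(k)-\hat u_i(k_i)|\le\eta L$ for all $k\ge k_i$.*

*Proof.* Let $\ell=2^{J-1}$. Order users by marking stage, with ties broken by index, and form consecutive groups of $\ell$. Suppose that every member of some complete group moves by more than $\eta L$. Then its $j$th member moves by more than $\eta L/\sqrt p$ along some signed coordinate vector $e_j$.

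Fix the group's rank and $e_1,\dots,e_\ell$. There are at most $m(2p)^\ell$ choices. Say that the $j$th member *exits* when she first achieves this displacement. Let $f_j$ be $e_j$ placed in her block of coordinates, so the $f_j$ are orthonormal. Put
$$\xi_k=\sum_{j\text{ marked by }k}f_j-\sum_{j\text{ exited by }k}f_j .$$
This vector is $\mathcal F_k$-measurable. Once all members have exited, the martingale in (3) is at least $\ell\eta L/\sqrt p$.

Each of the two sums runs over an initial segment of an ordering of the group. Such a segment is a union of at most $J$ dyadic blocks. Let $F$ range over the sums of the $f_j$ on the dyadic blocks of both orderings, so that $\sum_F|F|^2=2J\ell$. By Cauchy–Schwarz, on every such path,
$$\sum_k\xi_k^\top(\Gamma_k-\Gamma_{k+1})\xi_k\le2J\sum_F F^\top\Gamma_1F\le4J^2\ell .$$
By (3), the event has probability at most $m^{-\ell\eta^2/(4pJ^2)}$. Take $J$ large. ∎

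**Lemma 3.** *Let $\nu=\sigma^2/\tau_u^2$ and $W=(\nu I+\sum_bn_bx_bx_b^\top)^{-1}$. Then $n_b|Wx_b|$ is bounded uniformly over all nonnegative counts.*

*Proof.* The vector $n_bWx_b$ solves a weighted least-squares problem. Its rows are the features, with weights $n_{b'}$, and the coordinate vectors, with weight $\nu$. The response is 1 on row $b$ and 0 elsewhere. By Cramer's rule and the Cauchy–Binet formula, a full-rank weighted least-squares solution is a convex combination of the solutions of the nonsingular $p\times p$ subsystems [16]. These form a finite set that does not depend on the weights. ∎

## B The Two Effects Teach Each Other

Call a time $t$ *learned* once every arm has been pulled at least $\log m$ times there. The features span $\mathbb R^p$, so Lemma 1(a) gives $|\hat v_t-v_t|=O(1)$ from then on.

**Definition 1.** Property $G(r)$ holds if for every $\omega>0$ there is an integer $T\ge1$ such that w.h.p., at stage $Tm$ and for all $M\le m$,
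$$\#\{t\le M:\ t\text{ is not learned}\}\le m^\omega\big(1+Mm^{-r^2/\tau_v^2}\big).$$

**Proposition 1.** *$G(\sqrt\kappa)$ holds.*

The proof uses two further notions.

**Pioneers.** Given $M$ and $T$, call a user $i>Tm$ a *pioneer* if at some $t\le M$ she receives an arm that has been pulled fewer than $\log m$ times at $t$. If $N$ times $t\le M$ are unlearned at stage $Tm$, there are $O(N\log m)$ pioneers.

For any other user $i>Tm$, let $x_j$ and $\epsilon_j$ be her past features and errors. As long as all her nonzero features occurred at times $t\le M$, the first-order condition for (1) reads
$$\nu\hat u_i+\sum_jx_jx_j^\top(\hat u_i-u_i)=\sum_jx_j(\epsilon_j+e_j),\qquad |e_j|\le C. \tag{4}$$
Here $e_j=x_j^\top(v_{t_j}-\hat v_{t_j})$, which is bounded by Lemma 1(a).

**Reachable points.** Suppose $G(r)$ holds with $r^2<\kappa$. Put
$$M_0=n_0+1+\lceil m^{r^2/\tau_v^2}\rceil\le m,\qquad I_j=(jm,(j+1)m].$$
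Call $z\in\mathbb R^p$ *reachable* if for every $\eta>0$ there are $c>0$ and $T$ with the following property. For each fixed $j\ge T$, w.h.p. at least $m^c$ users in $I_j$ have an estimate within $\eta L$ of $zL$ at one of their first $M_0$ decision times.

**Lemma 4.** *If $G(r)$ holds and $r^2<\kappa$, then every $z_0$ with $|z_0|\le r$ has a neighborhood of reachable points.*

*Proof.* We will define *candidates* by conditions that are independent across users and have probability at least $m^{-1+2c}$ for some $c>0$. Apply $G(r)$ with $\omega<\min(c,\eta^2/2)$. Only $O(m^\omega)$ times $t\le M_0$ are unlearned, so there are $O(m^\omega\log m)$ pioneers for $M=M_0$. By Chernoff's inequality, w.h.p. $I_j$ contains $m^c$ candidates who obey (4). It remains to show that each of them comes within $o(L)$ of $zL$.

*The case $r=0$.* Fix a spanning run-in sequence $x_1,\dots,x_{n_0}$ of positive probability. Choose linear maps $c_j$ with $\sum_jc_j(z)x_j=z$. A candidate has this run-in and satisfies $|u_i-zL|\le1$ and $|\epsilon_j-\nu Lc_j(z)|\le1$ for $j\le n_0$.

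This has probability at least $m^{-C|z|^2-o(1)}$, which suffices for small $z$. By (4), her estimate at decision time $n_0+1$ is $zL+O(1)$.

From now on let $r>0$.

*Step 1: arms within reach are pulled.* Take $\eta<r$ and split $(n_0,M_0]$ into $H$ nearly equal intervals. By Lemma 1(d), for each $|w|\le r-\eta$, every interval contains at least $m^{\eta^2/2}$ learned times with $|v_t-wL|\le\eta L$.

One of these intervals is steady for the user. Let $yL$ be her estimate at its last decision time. All quantities below refer to that moment. By (2) and Lemma 1(e), (a),
$$\operatorname{dist}(y,\mathcal C_b)\le r-(\Lambda+1)\eta\quad\Longrightarrow\quad x_b^\top(\hat u_i-u_i)=O(1). \tag{5}$$

*Step 2: at most one direction is out of reach.* Let
$$U=\{b:\operatorname{dist}(z_0,\mathcal C_b)<r\},\qquad E=\operatorname{span}\{x_b:b\in U\}.$$
We claim that either $E=\mathbb R^p$, or $E=h^\perp$ for a unit vector $h$ with $h^\top z_0>0$.

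If $|z_0|<r$, every arm is in $U$. If $|z_0|=r$, then $U$ contains each arm whose cone meets $\{w:z_0^\top w>0\}$. The cones are closed and finitely many. So in each context, the cones of arms in $U$ cover $\{w:z_0^\top w\ge0\}$.

If $h$ is orthogonal to both $E$ and $z_0$, applying this to $\pm h$ gives $\max_a\pm x(s,a)^\top h=0$ for every $s$. Thus $h=0$, which proves the claim.

Fix $\rho>0$ such that $\operatorname{dist}(y,\mathcal C_b)\le r-\rho$ whenever $b\in U$ and $|y-z_0|\le\rho$. We will choose a large integer $n$, then a small $\Delta>0$, and treat all $z$ with $|z-z_0|\le\Delta$ and all sufficiently small $\eta$. Below, $C_1$ denotes constants depending only on the model and $z_0$.

*Step 3: candidates.* Generate each user's errors from independent $N(0,\sigma^2)$ variables as follows. If her $j$th pull with feature outside $E$ is of arm $b$, and $j\le n$, use a table entry $\zeta_{j,b}$. For every other pull, use the next entry of a tape reserved for that user and arm. This does not change the law of the process.

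A candidate satisfies three conditions:

- $|u_i-zL|\le1$.
- All running averages of her tapes are bounded by a constant, chosen so that this has probability at least $1/2$.
- If $E\ne\mathbb R^p$, then for all $j\le n$ and $x_b\notin E$,
$$\Big|\zeta_{j,b}-\frac{\nu L\,h^\top z}{n\,h^\top x_b}\Big|\le1 .$$

The probability is at least $m^{-|z|^2/\tau_u^2-C_1/n-o(1)}$. Since $r^2<\kappa\le\tau_u^2$, this suffices for large $n$ and small $\Delta$.

*Step 4: candidates arrive.* If $|y|\le r-(\Lambda+1)\eta$, then (5) applies to all arms, and $y=z+o(1)$. So assume
$$|y|>r-(\Lambda+1)\eta. \tag{6}$$

Put $y^\circ=z-\nu Wz$, with $W$ formed from the user's counts. Equation (4) and Lemma 3 give $|y-y^\circ|\le C_1/n+o(1)$. Since $0\preceq\nu W\preceq I$,
$$|z-y^\circ|^2\le|z|^2-|y^\circ|^2\le(r+\Delta)^2-|y^\circ|^2.$$
With (6), this gives $|y-z_0|\le\rho$ when $n$ is large and $\Delta,\eta$ are small. Hence (5) applies to every arm in $U$. If $E=\mathbb R^p$, we are done.

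Otherwise $\hat u_i-u_i=-\lambda Lh+O(1)$ for some scalar $\lambda$. Let $N$ count her pulls outside $E$, and put $Q=\sum_j(h^\top x_j)^2$, so that $N/C_1\le Q\le C_1N$. The inner product of (4) with $h$ is
$$\nu L(h^\top z-\lambda)-\lambda LQ=\nu L\,h^\top z\,\frac{\min(N,n)}n+O(1+N).$$
Therefore
$$\lambda=\frac{\nu\,h^\top z}{\nu+Q}\Big(1-\frac{\min(N,n)}{n}\Big)+o(1).$$

Take $\Delta\le h^\top z_0/2$. If $N<n$, then $c_n\le\lambda\le h^\top z+o(1)$, where $c_n>0$ does not depend on $\Delta$ or $\eta$. It follows that
$$|y|^2=|z|^2-\lambda(2h^\top z-\lambda)+o(1)\le(r+\Delta)^2-\tfrac12c_n\,h^\top z_0+o(1).$$
This contradicts (6) for small $\Delta$ and $\eta$. So $N\ge n$, and $y=z+o(1)$. ∎

*Proof of Proposition 1.* Property $G(0)$ is trivial, and $G(r)$ implies the property for smaller radii. Since $\omega$ is arbitrary, $G(r)$ also follows if the property holds for all smaller radii. It therefore suffices to show that $G(r)$ with $r^2<\kappa$ implies $G(r')$ for some $r'>r$.

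By Lemma 4 and compactness, all points in a closed ball of some radius $r'\in(r,1)$ are reachable. Fix a small $\eta$ and a finite $\eta$-net of this ball. Choose $T$ to serve all net points.

For each net point $z$, mark a user at the first of her first $M_0$ decision times at which her estimate is within $\eta L$ of $zL$. By Lemma 2, each of $I_T,\dots,I_{T+H-1}$ contains polynomially many users whose estimates remain within $2\eta L$ of $zL$ at all decision times after $M_0$.

A time $t\in(M_0,m]$ meets these $H$ groups of users during disjoint intervals of $m$ stages. One of these intervals is steady for $\hat v_t$, and it contains a stage $k$ divisible by $m$. If $|\hat v_t(k)|\le(r'-\Lambda\eta)L$, then (2) gives polynomially many opportunities at $t$ for every arm. In that case $t$ is learned by stage $(T+H+1)m$.

So a time in $(M_0,m]$ that is still unlearned had $|\hat v_t(k)|>(r'-\Lambda\eta)L$ at one of boundedly many fixed stages. By Lemma 1(c), the number of such $t\le M$ is
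$$O\big(m^\omega(1+Mm^{-(r'-\Lambda\eta)^2/\tau_v^2})\big).$$
For large enough $T$, property $G(r)$ leaves only $O(m^\omega)$ unlearned times $t\le M_0$. Since $\eta$ and $\omega$ are arbitrary, $G(r')$ follows. ∎

We now turn this into a bound on pull counts. Define the user's largest excursion from $\mathcal C_b$ by
$$d_{ib}=\frac1L\max_{n_0<t\le m}\operatorname{dist}\big(\hat u_i(i+t-1),\mathcal C_b\big).$$

**Proposition 2.** *For every $\eta>0$ there is a $T$ such that w.h.p. every user $i>Tm$ satisfies, after decision time $m$ and for every arm $b$,*
$$1+n_{ib}\ge m^{1-d_{ib}^2/\kappa-\eta}.$$

*Proof.* Take $\eta'$ small relative to $\eta$. If $d_{ib}>\sqrt\kappa-(\Lambda+1)\eta'$, the right side is at most 1.

Otherwise, split $(n_0,m]$ into $H$ nearly equal intervals and take one that is steady with tolerance $\eta'$. Applying (2) to an estimate in that interval gives a $w$ with
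$$|w|\le d_{ib}+\Lambda\eta'\le\sqrt\kappa-\eta'.$$
By Lemma 1(d), the interval contains $\Omega(m^{1-|w|^2/\tau_v^2})$ times with $|v_t-wL|\le\eta'L$. By Proposition 1, at most $2m^{\omega+1-\kappa/\tau_v^2}$ of them are unlearned. This is negligible when $\omega<\eta'^2$.

The remaining times are opportunities for $b$. Lemma 1(e) and $\tau_v^2\ge\kappa$ finish the proof. ∎

## C Regret Bounds

### C.1 From Excursions to Regret

Let $v'\sim N(0,\tau_v^2I)$ be independent of everything else, and let $0<\gamma\le1/\kappa$. Say that *users have excursion rate $\gamma$* if the following holds for every $B$, every $\eta>0$, every $\delta\in[0,\sqrt\kappa]$ and every arm with $x_b\neq0$. There is a $T$ such that, for large $m$ and every interval $I\subset(Tm,m^B/2]$ of length at least $m$,
$$\frac1{|I|}\sum_{i\in I}P\big(d_{ib}\ge\delta,\ \operatorname{dist}(\theta+u_i+v',\mathcal C_b)\le2\big)\le m^{\eta-\gamma\delta^2}. \tag{7}$$

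**Proposition 3.** *If users and times both have excursion rate $\gamma$, then $\mathbf{Regret}_K\le K^{1-\gamma\kappa+o(1)}$.*

*Proof.* Fix $\eta$ with $1/\eta$ an integer, and put $B=2/\eta$. Let $\mathcal D$ be the set of $\delta\geq0$ with $\delta^2\in\{0,\eta\kappa,2\eta\kappa,\dots,\kappa\}$. Choose $T$ to serve Proposition 2 and (7), for users and times and all $\delta\in\mathcal D$.

*Rectangles.* Let the algorithm run forever. Cover the first $K$ stages by $O(\log^2K)$ rectangles $I\times J$ whose sides have the form $[2^j,2^{j+1})$ with $2^j\le K$. A rectangle contributes at most $\min(|I|,|J|)$ times its average expected regret per cell.

Those with $\min(|I|,|J|)\le K^\eta$ contribute $O(K^\eta)$ each. For any other, put $m=\lfloor\min(|I|,|J|)/(T+1)\rfloor$. For large $K$, its indices lie in $(Tm,m^B/2]$. It suffices to bound its average expected regret by $m^{-\gamma\kappa+6\eta}$. Events of probability $O(m^{-4})$ contribute $O(m^{-2})$ by Cauchy–Schwarz, so we ignore them.

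*A comparison rule.* Greedy maximizes the posterior mean reward. Its expected regret in a cell is therefore at most that of any other $\mathcal F_k$-measurable choice.

Let $\beta_{ib}$ and $\beta'_{tb}$ be the error bounds in Lemma 1(a) for the user and the time. Consider the available arm that maximizes
$$x_b^\top(\theta+\hat u_i+\hat v_t)-\beta_{ib}-\beta'_{tb}.$$
If $b$ is the optimal arm, this choice loses at most $2(\beta_{ib}+\beta'_{tb})$. We treat the cells where $\beta_{ib}\ge\beta'_{tb}$, as the others are symmetric.

A positive loss then requires $x_b\ne0$ and $\theta_{i,t}\in\mathcal A_b(4\beta_{ib})$, where
$$\mathcal A_b(\lambda)=\{w\in\mathcal C_b:(x_b-x_{b'})^\top w\le\lambda\text{ for another arm }b'\text{ with the same context}\}.$$
Let $\delta$ be the largest element of $\mathcal D$ not exceeding $d_{ib}$. Proposition 2 gives
$$4\beta_{ib}\le\lambda_\delta:=m^{-(1-\delta^2/\kappa)/2+2\eta}.$$
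The loss in these cells is thus at most
$$\sum_{b:\,x_b\ne0}\ \sum_{\delta\in\mathcal D}\lambda_\delta\,\mathbf 1\{d_{ib}\ge\delta,\ \theta+u_i+v_t\in\mathcal A_b(\lambda_\delta)\}. \tag{8}$$

*Averaging over times.* We claim that w.h.p., simultaneously for all $|u|\le CL$,
$$\frac{\#\{t\in J:\theta+u+v_t\in\mathcal A_b(\lambda_\delta)\}}{|J|}\le m^{o(1)}\Big[\lambda_\delta P\big(\operatorname{dist}(\theta+u+v',\mathcal C_b)\le2\big)+\frac1m\Big]. \tag{9}$$

Round $u$ to a $1/m$-net of polynomial size and apply Chernoff's inequality. This bounds the left side by $2P(\theta+u+v'\in\mathcal A^+)+C(\log m)/m$, where $\mathcal A^+$ is the $2/m$-neighborhood of $\mathcal A_b(\lambda_\delta)$.

The set $\mathcal A^+$ lies within distance 1 of $\mathcal C_b$ and is covered by boundedly many slabs of width $C\lambda_\delta$. If $C\lambda_\delta\ge1$, then (9) is immediate. Otherwise, each slab has $\Omega(1/\lambda_\delta)$ disjoint translates by vectors of length at most 1. The translated parts of $\mathcal A^+$ lie within distance 2 of $\mathcal C_b$. Such translations change the density of $v'$ by a factor $m^{o(1)}$ on $\{|v'|\le2L\}$, and $P(|v'|>2L)\le1/m$. This proves (9).

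Now average (8) over $t\in J$, using (9) with $u=u_i$. Then take expectations and average over $i\in I$, using (7). Each term is at most
$$m^{o(1)}\big(\lambda_\delta^2\,m^{\eta-\gamma\delta^2}+\lambda_\delta/m\big)\le m^{-1+\delta^2(1/\kappa-\gamma)+5\eta+o(1)}\le m^{-\gamma\kappa+5\eta+o(1)},$$
because $\delta^2\le\kappa$ and $\gamma\le1/\kappa$. ∎

### C.2 Proof of Theorem 1

By Proposition 3 and symmetry, it suffices to verify (7) with $\gamma=\min(4,1/\kappa)$. The case $\delta=0$ is trivial, so fix $0<\delta'<\delta$.

The distance from $y$ to $\mathcal C_b$ is the maximum of $e^\top y$ over vectors $e$ in the polar cone with $|e|\le1$. W.h.p. all estimates have norm at most $CL$. On that event, $d_{ib}\ge\delta$ implies $e^\top\hat u_i(k)\ge\delta'L$ for some stage $k$ and some $e$ in a fixed finite set of unit vectors in the polar cone.

Fix $e$, and let $k^*$ be the first such stage, capped at $m^B$. The second event in (7) gives $e^\top(u_i+v')\le2+|\theta|$. Together, the two inequalities imply
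$$e^\top\big(2\hat u_i(k^*)-u_i-v'\big)\ge2\delta'L-2-|\theta|.$$

Given $\mathcal F_{k^*}$, the law of $u_i$ is symmetric about $\hat u_i(k^*)$. Hence $2\hat u_i(k^*)-u_i$ has the same law as $u_i$, and the left side is exactly $N(0,1)$. The probability of the displayed event is therefore $m^{-4\delta'^2+o(1)}$. Taking $\delta'$ close to $\delta$ proves (7). ∎

### C.3 Proof of Theorem 2

By symmetry, assume $\tau_v^2=\kappa$. Let $b$ be treatment, so $\mathcal C_b=[0,\infty)$. Proposition 1 leaves at most $2m^\omega$ unlearned times in $[1,m]$. There are thus $O(m^\omega\log m)$ pioneers for $M=m$, where $\omega>0$ is arbitrary.

Read each user's treatment errors from her own tape, and put
$$Z_n=\frac{nu_i+\epsilon_1+\dots+\epsilon_n}{n+\nu}.$$
This is a Gaussian process with independent increments, variance $q_n$ and limit $u_i$. These processes are independent across users. Consider a user $i>Tm$ who is not a pioneer. By (4), if she has had $n$ treatments, all at times $t\le m$, then
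$$\hat u_i=Z_n+O(1). \tag{10}$$

**Upper bound.** We apply Proposition 3 with $\gamma=\min(1/\mu,1/\kappa)$. For times, (3) bounds the probability of an excursion of size $\delta$ by $m^{-\delta^2/\kappa}$, which suffices.

For users, pioneers contribute $O(m^{\omega-1}\log m)$ to (7). This is acceptable because $\gamma\delta^2\le1$. For other users, the event in (7) requires $Z_n\le-\delta L+C$ for some $n\ge n_0$, and also $u_i+v'\ge-C$.

Let $N$ be the first such $n$. Given $N=n$ and the path so far, $u_i+v'-Z_n$ is $N(0,1-q_n)$. Each fixed $n$ therefore contributes at most
$$m^{-\delta^2/q_n-\delta^2/(1-q_n)+o(1)}\le m^{-\delta^2/\mu+o(1)}.$$
By the Gaussian maximal inequality, all $n>n_1$ together contribute at most
$$m^{-\delta^2/(1-\kappa)-\delta^2/(1-q_{n_1})+o(1)}.$$
As $n_1\to\infty$, the coefficient of $-\delta^2$ tends to $1/(\kappa(1-\kappa))$, which is at least $1/\mu$. Taking $n_1$ large proves (7).

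**Lower bound.** The first cell has positive expected regret, which settles the case $\mu\le\kappa$. Otherwise, fix $n\ge n_0$ with $q_n(1-q_n)>\kappa$. Choose $\delta>\sqrt\kappa$ so close to $\sqrt\kappa$ that
$$\delta^2<q_n(1-q_n),\qquad \delta\,q_{n-1}/q_n<\sqrt\kappa .$$
Put $y=\delta\kappa/(1-q_n)$ and
$$a_1=\frac{\delta^2}{q_n}+\frac{(\delta-y)^2}{1-\kappa-q_n},\qquad a_2=\frac{y^2}{\kappa}.$$
Then $a_1+a_2=\delta^2/(q_n(1-q_n))<1$.

Take $B=2$ and $\omega<1-a_1$. Choose $T$ to serve Proposition 1 with this $\omega$, and Proposition 2 with some $\eta<1-\delta^2q_{n-1}^2/(\kappa q_n^2)$. Let $m=\lfloor K/(T+3)\rfloor$, and fix $\delta'\in(\sqrt\kappa,\delta)$. With probability tending to one, the following three statements hold.

1. All $t,k\le K$ satisfy $\hat v_t(k)\le\delta'L$. By (3), the failure probability is at most $Km^{-\delta'^2/\kappa}\to0$.

2. At least $m^{1-a_1-o(1)}$ users in $I_T$ are not pioneers and satisfy
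$$|Z_j+\delta Lq_j/q_n|\le1\ \text{ for all }j\le n,\qquad |u_i+yL|\le1 .$$
By independence of the increments, these inequalities have probability $m^{-a_1-o(1)}$. Apply Chernoff's inequality and remove the pioneers.

3. At least $m^{1-a_2-o(1)}$ times $t\in(m,2m]$ have $v_t\ge yL+|\theta|+2$. This also follows from Chernoff's inequality.

Take a user as in statement 2. Suppose she had fewer than $n$ treatments through decision time $m$. Then (10) gives $d_{ib}\le\delta q_{n-1}/q_n+o(1)$. Proposition 2 would then give her polynomially many treatments, a contradiction.

So her $n$th treatment occurs at some time $t\le m$. Since $t\ge n\ge n_0$, her later decisions are all greedy. By (10), her estimate stays at $-\delta L+O(1)$ until she is next treated. By statement 1, this does not happen by stage $K$.

She is therefore untreated at every time in statement 3, although $\theta_{i,t}\ge1$ there. All these cells occur by stage $K$ and have weight at least $1/K$. Hence
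$$\mathbf{Regret}_K\ge K^{1-\delta^2/(q_n(1-q_n))-o(1)}.$$
Let $\delta\downarrow\sqrt\kappa$ and take the supremum over $n$. ∎
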